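# FINITELY SUPPORTED PRIORS AND MINIMAX ESTIMATION IN SMOOTH MULTIPARAMETER FAMILIES UNDER TYPICAL CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax estimation of a parameter restricted to a compact subset of $\mathbb R^d$. The densities are positive and smooth and satisfy a local integrability condition; the loss is smooth and strongly convex. For almost every weighting of the loss, in the sense of an arbitrarily small random smooth perturbation, the least favourable prior is unique and finitely supported, whatever the size and shape of the set. For sets of small diameter $m$ and losses $h(c(\theta)(\theta-a))$, the support has at most $d+1$ points outside a set of linear changes of the loss of measure $O(m^2)$. It has at most $d(d+3)/2$ points outside a set of cubic weights of measure $O(m)$. Both counts are best possible. For unweighted square loss on a small disc we give an explicit condition under which there are exactly three points.

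*Mathematics Subject Classification*: Primary 62C20; Secondary 62C10, 62F30.

*Key words and phrases*: least favourable prior, finite support, bounded vector parameter, convex loss.

**1. Introduction.** Most exact solutions of minimax problems with a bounded real parameter rest on two facts. First, if the risk of the minimax estimator is analytic and nonconstant, then a least favourable prior has finite support (Ghosh [11]). Second, on a short interval two points suffice. Casella and Strawderman [6] proved this for a normal mean, and Boratyńska [5] proved it for general smooth families and convex losses $h(c(\theta)(\theta-a))$.

Neither fact extends literally to a vector parameter. For a spherical normal distribution with mean in a small ball, the least favourable prior is uniform on the boundary (Berry [3], Marchand and Perron [16]). Larger balls require more spheres (see [2]).

The general multiparameter results known to us locate the support but do not count its points. DasGupta [7] showed for square loss that it lies on the boundary of a small convex set; see also Bader and Bischoff [1]. In normal models it has Lebesgue measure zero [10]. Bounds on the number of atoms are available for finite sample spaces [9]. In the related problem of channel capacity, discreteness is known for small ellipses [8].

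We prove that both facts have analogues in every dimension once exceptional losses are removed. Finite support is typical on every compact set, and analyticity is not needed for it (Theorem 2). On small sets the number of atoms is typically bounded in terms of $d$ alone (Theorem 3). The spherical example shows that exceptions must be allowed, and these two theorems do not decide whether a particular loss is exceptional. Theorem 4 concerns a particular loss and has no exceptional set.

The method is to differentiate the minimax risk twice with respect to the loss. If a least favourable prior has many support points, mass can be moved among them at almost no cost, and the second derivative is large. Convexity bounds the integral of that derivative. The use of a perturbation to select an optimal measure goes back to Mañé [15]. Bochi and Zhang [4] obtained finite support from random series in ergodic optimization. Our meaning of "almost every" is modelled on that of Hunt, Sauer and Yorke [13].

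Let $\Omega\subset\mathbb R^d$ be open, and let $X$ have density $f(x,\theta)$, $\theta\in\Omega$, with respect to a $\sigma$-finite measure $\mu$. The parameter is restricted to a compact set $\Theta\subset\Omega$. Estimators take values in a compact convex subset $\mathcal A$ of a Euclidean space, and $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$. Let $s$ be a positive integer or $\infty$. The loss is subject to the following conditions.

**L1.** $L\ge0$, and the $\theta$-derivatives of $L$ and $\nabla_aL$ of orders at most $s$ exist and are jointly continuous.

**L2.** For some $\kappa>0$ and all $\theta\in\Theta$, $a,a'\in\mathcal A$,
$$L(\theta,a')\ge L(\theta,a)+\nabla_aL(\theta,a)\cdot(a'-a)+\kappa|a'-a|^2.$$

**L3.** No $a\in\mathcal A$ satisfies $L(\theta,a)=0$ for all $\theta\in\Theta$.

The densities are subject to two conditions.

**F1.** For each $x$, the function $f(x,\cdot)$ is positive and of class $C^s$.

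**F2.** Each point of $\Omega$ is the centre of a closed ball $U\subset\Omega$ such that $\int g_j^2/f_U\,d\mu<\infty$ for all finite $j\le s$, where
$$f_U(x)=\inf_{\theta\in U}f(x,\theta),\qquad g_j(x)=\max_{|\alpha|\le j}\sup_{\theta\in U}|\partial_\theta^\alpha f(x,\theta)|.$$

Since $g_j\ge f_U$, the functions $g_j$ are integrable. Conditions **F1** and **F2** hold for samples of any size from smoothly parametrized exponential families, in the interior of the natural parameter space. They also hold for Cauchy and logistic location families. Families with moving support, such as $U(0,\theta)$, are not covered.

We need the classical minimax theorem (Wald [17, Chapter 3]).

THEOREM 1. *Let the loss be continuous on $\Theta\times\mathcal A$ and convex in $a$, and let the densities be continuous in $\theta$. Then a least favourable prior and a minimax estimator exist, and the largest Bayes risk equals the minimax risk $V$. A minimax estimator is Bayes for every least favourable prior, and its risk equals $V$ on the support of that prior.* ∎

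Under our conditions the minimax estimator is unique $\mu$-a.e. Also $V>0$, as a prior with full support shows. For a signed measure $\sigma$ we write $\sigma(F)=\int F\,d\sigma$. The letter $C$ denotes constants which may change from line to line.

## 2. Main results

Choose coordinates so that $\Theta\subset(-\pi,\pi)^d$. For $k\in\mathbb Z^d$ put $\langle k\rangle=1+|k|$ and $e_k(\theta)=\cos(k\cdot\theta)+\sin(k\cdot\theta)$. The $e_k$ form an orthonormal basis for normalized Lebesgue measure on this cube.

THEOREM 2. *Assume* **L1**–**L3**, **F1** *and* **F2** *with $s>d$. There are numbers $a_k>0$, satisfying $\sum\langle k\rangle^qa_k<\infty$ for every integer $0\le q<2(s-d)$, with the following property. Let $w_0$ be positive and continuous on $\Theta$, let $0<3\eta\sum a_k\le\min w_0$, and put*
$$w=w_0+\eta\sum_k a_kb_ke_k,$$
*where the $b_k$ are independent and uniform on $[-1,1]$. Then, with probability one, the loss $L(\theta,a)/w(\theta)$ has exactly one least favourable prior, and this prior has finite support.*

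In particular, such weights are dense among the positive $C^q$ functions for these $q$, and among the positive $C^\infty$ functions if $s=\infty$. For each of them the minimax estimate is the minimizer of a finite sum $\sum_i p_iL(\theta_i,a)f(x,\theta_i)$.

For small sets we use the vector form of the loss in [5]. Let $0\in\Omega$. Let $h:\mathbb R^d\to[0,\infty)$ and $c:\Omega\to(0,\infty)$ be of class $C^\infty$, with $h(0)=0$ and $h''$ positive definite everywhere. For an invertible matrix $A$ and a homogeneous cubic polynomial $T$, put, for $\theta$ near $0$,
$$L_{A,T}(\theta,a)=\frac{h(c(\theta)A(\theta-a))}{1+T(\theta)}.$$
Sets of matrices and of polynomials are measured by outer Lebesgue measure on their coefficients.

THEOREM 3. *Assume* **F1** *and* **F2** *with $s=\infty$. Fix a compact set $\mathfrak A$ of invertible matrices and a compact set $\mathfrak T$ of cubic forms. There are $C,M_0>0$ such that the following holds for $0<m<M_0$, every compact $\Theta\subset\{|\theta|\le m\}$ of diameter at least $m$, and $\mathcal A=\operatorname{conv}\Theta$.*

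(i) *For each $T\in\mathfrak T$ and all $A\in\mathfrak A$ outside a set of measure at most $Cm^2$, every least favourable prior for $L_{A,T}$ has at most $d+1$ support points.*

(ii) *For each $A\in\mathfrak A$ and all $T\in\mathfrak T$ outside a set of measure at most $Cm$, every least favourable prior for $L_{A,T}$ has at most $d(d+3)/2$ support points.*

*If $\Theta=m\Theta_1$ with $\Theta_1$ fixed, then for almost every $A$ in* (i), *and almost every $T$ in* (ii), *the values of $m$ for which the bound fails have density zero at $0$.*

No regularity of $\Theta$ is required. Both bounds equal two when $d=1$, and Example 1 shows that neither can be lowered. The second is also the number of points at which a typical convex body touches its minimal ellipsoid (Gruber [12]).

Let $S(x)=\nabla_\theta\log f(x,0)$, and let $I$ be the Fisher information at $0$. If $I$ is nonsingular, define a homogeneous quadratic map $\psi$ by
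$$E_\theta[I^{-1}S(X)]=\theta+\psi(\theta)+O(|\theta|^3).$$

THEOREM 4. *Let $d=2$, $\Theta=\mathcal A=\{|\theta|\le m\}$ and $L=|\theta-a|^2$. Assume* **F1** *and* **F2** *with $s=\infty$, and $\int g_j^3/f_U^2\,d\mu<\infty$ for all $j$ and some ball $U$ centred at $0$. Suppose that $I$ is nonsingular and that $u\cdot\psi(u)$ is not divisible by $u_1^2+u_2^2$. Then, for all sufficiently small $m$, every least favourable prior has exactly three support points.*

Theorems 2 and 3 both follow from the next lemma.

LEMMA 1. *Assume* **F1** *and* **F2**. *Let $L_b$, $b\in[-1,1]$, be continuous losses on $\Theta\times\mathcal A$ satisfying* **L2** *with a common $\kappa$. Suppose that the derivatives below are continuous and that, for some $K$ and $0<\varepsilon\le1$,*
$$|\nabla_aL_b|\le K,\qquad |\partial_bL_b|+|\partial_b\nabla_aL_b|\le K\varepsilon,\qquad |\partial_b^2L_b|\le K\varepsilon^2.$$
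*Let $V(b)$ and $\delta_b$ be the minimax risk and estimator, and put $\dot R(\theta)=E_\theta(\partial_bL_b)(\theta,\delta_b(X))$. For a least favourable prior $\Pi$ with marginal density $p(x)=\Pi(f(x,\cdot))$, define*
$$D_\sigma(x)=\int\nabla_aL_b(\theta,\delta_b(x))f(x,\theta)\,\sigma(d\theta),\qquad Q(\sigma)=\sigma(1)^2+\int\frac{|D_\sigma|^2}{p}\,d\mu.$$
*There is a function $\Lambda:[-1,1]\to[0,\infty]$ with $\int\Lambda\,db\le C(K,\kappa)\,\varepsilon$ and the following property. Whenever $\Lambda(b)<\infty$, every least favourable $\Pi$ satisfies $V'(b)=\Pi(\dot R)$ and*
$$\sigma(\dot R)^2\le\Lambda(b)\,Q(\sigma)\tag{2.1}$$
*for all finitely supported signed measures $\sigma$ on $\operatorname{supp}\Pi$.*

*Proof.* Fix $b$ and $\Pi$, and write $\delta=\delta_b$. First let $\sigma=\varphi\Pi$, where $\varphi$ is bounded and $\sigma(1)=0$. If $|t|\sup|\varphi|\le1/2$, then $\Pi'=\Pi+t\sigma$ is a prior with marginal density $p'\ge p/2$. For $b+z\in[-1,1]$ put
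$$D'(x)=\int\nabla_aL_{b+z}(\theta,\delta(x))f(x,\theta)\,\Pi'(d\theta).$$
Then $|D'-D_\Pi|\le|tD_\sigma|+K\varepsilon|z|p'$.

Since $\delta$ is Bayes for $\Pi$, for almost every $x$ we have $D_\Pi\cdot(a-\delta)\ge0$ for all $a\in\mathcal A$. Hence **L2** gives
$$\begin{aligned}\int[L_{b+z}(\theta,a)-L_{b+z}(\theta,\delta)]f\,d\Pi'
&\ge(D'-D_\Pi)\cdot(a-\delta)+\kappa p'|a-\delta|^2\\
&\ge-\frac{|D'-D_\Pi|^2}{4\kappa p'}\ge-\frac{t^2|D_\sigma|^2}{\kappa p}-\frac{K^2\varepsilon^2z^2}{2\kappa}p'.\end{aligned}$$
On $\operatorname{supp}\Pi$ the risk of $\delta$ under $L_{b+z}$ is at least $V(b)+z\dot R-K\varepsilon^2z^2/2$. The Bayes risk of $\Pi'$ under $L_{b+z}$ is at most $V(b+z)$. Integrating in $x$, we therefore obtain
$$V(b+z)\ge V(b)+z\Pi(\dot R)+zt\,\sigma(\dot R)-t^2Q(\sigma)/\kappa-K_1\varepsilon^2z^2,\tag{2.2}$$
where $K_1=K/2+K^2/(2\kappa)$.

Put $W(b)=V(b)+K_1\varepsilon^2b^2$. By (2.2) with $t=0$, the function $W$ has at every point a supporting line of slope $\Pi(\dot R)+2K_1\varepsilon^2b$. Thus $W$ is convex, with slopes bounded by $C\varepsilon$. It has a second order Taylor expansion at almost every $b$, and $\int W''\,db\le C\varepsilon$.

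At such a point $V'(b)=\Pi(\dot R)$. Taking $t=yz$ in (2.2) and letting $z\to0$ gives
$$\tfrac12W''(b)\ge y\,\sigma(\dot R)-y^2Q(\sigma)/\kappa\qquad\text{for all real }y.$$
Hence $\sigma(\dot R)^2\le2W''(b)Q(\sigma)/\kappa$.

If $\sigma(1)\ne0$, apply this to $\sigma-\sigma(1)\Pi$ and use $|D_\Pi|\le Kp$ and $|\Pi(\dot R)|\le K\varepsilon$. We get (2.1) for every bounded $\varphi$, with
$$\Lambda=C(W''+\varepsilon^2).\tag{2.3}$$
At the remaining points $b$ put $\Lambda=\infty$.

Finally, let $\sigma$ be carried by finitely many points $\theta_i\in\operatorname{supp}\Pi$. Replace the unit mass at $\theta_i$ by $\Pi$ conditioned on a shrinking ball about $\theta_i$. If $U_i$ is the ball of **F2** at $\theta_i$, then $p\ge\Pi(U_i)f_{U_i}$ and $\Pi(U_i)>0$. So **F2** permits dominated convergence in $Q$, and (2.1) passes to the limit. ∎

If $V$ depends continuously on further parameters, (2.3) shows that $\Lambda$ is jointly Borel measurable. This justifies our uses of Fubini's theorem.

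*Proof of Theorem 2.* Choose finitely many balls $U_l\subset(-\pi,\pi)^d$ as in **F2**, such that smaller concentric balls $U_l'$ cover $\Theta$. Let $\chi_l$ be a smooth function supported in $U_l$ and equal to one on $U_l'$. Denote by $F_{l,k}(x,a)$ the coefficient of $e_k$ in the function $\theta\mapsto\chi_l(\theta)\nabla_aL(\theta,a)f(x,\theta)$. By Parseval's identity, **L1** and **F2**,
$$M_j=1+\sum_l\int\sup_{a\in\mathcal A}\sum_k\langle k\rangle^{2j}|F_{l,k}(x,a)|^2\,\frac{\mu(dx)}{f_{U_l}(x)}<\infty$$
for all finite $j\le s$.

Put $\beta_k=\langle k\rangle^{2s}$ if $s<\infty$. If $s=\infty$, put $\beta_k=\sum_j\langle k\rangle^{2j}/(j!M_j)$, which grows faster than every power of $|k|$. In both cases
$$\int\sup_{a\in\mathcal A}\sum_k\beta_k|F_{l,k}(x,a)|^2\,\frac{\mu(dx)}{f_{U_l}(x)}<\infty.\tag{2.4}$$
Set $a_k=\langle k\rangle^{d+1/2}/\beta_k$. These numbers have the stated summability, and $\sum1/(a_k\beta_k)<\infty$.

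Apply Lemma 1 to $L/w$ in the variable $b_k$, with $\varepsilon=a_k/\max_ja_j$. The constants do not depend on $k$ or on the other variables. We obtain functions $\Lambda_k$ with $E\Lambda_k\le Ca_k$. Hence, with probability one,
$$\sum_k\frac{\Lambda_k}{a_k^2\beta_k}<\infty.\tag{2.5}$$

Fix such a sequence $(b_k)$ and a least favourable prior $\Pi$. On $\operatorname{supp}\Pi$ the function $\dot R$ corresponding to $b_k$ equals $-\eta Va_ke_k/w$. Thus $\partial V/\partial b_k$ determines $\Pi(e_k/w)$ for every $k$, and $\Pi$ is unique.

Suppose that $Z=U_l'\cap\operatorname{supp}\Pi$ is infinite for some $l$. Let $\tau$ be a finitely supported signed measure on $Z$ with $\tau(w)=0$, and put
$$\|\tau\|^2=\sum_k\tau(e_k)^2/\beta_k.$$
This is finite, and it is positive unless $\tau=0$. We have
$$D_{w\tau}(x)=\sum_kF_{l,k}(x,\delta(x))\,\tau(e_k),\qquad p\ge\Pi(U_l)f_{U_l},$$
where the Fourier series converges absolutely because $\sum1/\beta_k<\infty$. The Schwarz inequality and (2.4) give $Q(w\tau)\le C_1\|\tau\|^2$, with $C_1$ independent of $\tau$. Now (2.1) yields
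$$\tau(e_k)^2\le\frac{C_1\Lambda_k}{(\eta Va_k)^2}\|\tau\|^2.$$
By (2.5) there is $n$, independent of $\tau$, such that
$$\sum_{|k|>n}\tau(e_k)^2/\beta_k\le\tfrac12\|\tau\|^2.$$
As $Z$ is infinite, some $\tau\ne0$ satisfies the finitely many linear conditions $\tau(w)=0$ and $\tau(e_k)=0$ for $|k|\le n$. For this measure $\|\tau\|^2\le\frac12\|\tau\|^2$, a contradiction. ∎

For Theorem 3 we need estimates which remain valid when support points are arbitrarily close together. For a signed measure $\tau$ on the closed unit ball put
$$|\tau|_j=\max_{|\alpha|=j}|\tau(u^\alpha)|.$$
Let $\|D^jF\|$ be the largest absolute value on that ball of a partial derivative of $F$ of order $j$.

LEMMA 2. *If $\tau$ is carried by at most $n$ points and $F$ is smooth, then*
$$|\tau(F)|\le C(n,d)\sum_{j<n}|\tau|_j\max_{j\le i<n}\|D^iF\|.$$

*Proof.* We use Newton interpolation in several variables (cf. Kergin [14]). Let the points be $u^{(1)},\dots,u^{(n)}$. Write
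$$F(u)=F(u^{(1)})+\sum_l(u-u^{(1)})_lF_l(u),\qquad F_l(u)=\int_0^1\partial_lF(u^{(1)}+t(u-u^{(1)}))\,dt.$$
Then $\|D^iF_l\|\le\|D^{i+1}F\|$. Expand each $F_l$ in the same way at $u^{(2)}$, and continue. After $n$ steps the remainder vanishes at all the points. The other terms are products of $i<n$ affine factors, with coefficients bounded by $\|D^iF\|$. Multiplying out gives the assertion. ∎

LEMMA 3. *Let $\tau\ne0$ be finitely supported and let $0<\lambda<1$. Suppose that $\max_j\lambda^j|\tau|_j$ is attained at some $j\ge k$. Then there is a signed measure $\tau'$ on $\operatorname{supp}\tau$ with*
$$|\tau'|_k=1,\qquad|\tau'|_j\le\lambda^{k-j}\quad\text{for all }j\ge0.\tag{2.6}$$

*Proof.* The maximum exists and is positive, since the moments are bounded and not all zero. Let it equal $\lambda^{|\alpha|}|\tau(u^\alpha)|$ with $|\alpha|\ge k$. Choose a multi-index $\gamma\le\alpha$ with $|\gamma|=|\alpha|-k$, and take $\tau'=u^\gamma\tau/\tau(u^\alpha)$. ∎

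*Proof of Theorem 3.* By a finite covering we may assume that $\mathfrak A$ and $\mathfrak T$ are cubes. Put $\theta=mu$, $a=mv$ and divide the loss by $m^2$. It becomes $\ell(u,v)/w(u)$, where
$$\ell(u,v)=m^{-2}h(mc(mu)A(u-v)),\qquad w(u)=1+m^3T(u).$$
Let $U$ be the ball of **F2** at $0$, and take $m$ smaller than its radius. Since $h$ and its gradient vanish at $0$, for $|u|,|v|\le1$ we have
$$|D_u^j\ell|\le C_jm^{(j-2)_+},\qquad|D_u^j\nabla_v\ell|\le C_jm^{(j-1)_+},\qquad D_u^2\ell=H+O(m),\tag{2.7}$$
where $H=c(0)^2A^{\mathsf T}h''(0)A$. These estimates may be differentiated with respect to the entries of $A$.

For small $m$, Lemma 1 therefore applies with uniform constants after each coordinate of the cubes is rescaled to $[-1,1]$. We have $\varepsilon=1$ for an entry of $A$, and $\varepsilon=m^3$ for a coefficient of $T$. The rescaled minimax risk $V$ is bounded above. It is also bounded away from zero, because there are two parameter points at distance at least one and both their densities are at least $f_U$.

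Let $\delta$ be the rescaled minimax estimator and let $\Pi$ be least favourable. Put
$$\rho(u)=\int\ell(u,\delta(x))f(x,mu)\,\mu(dx).$$
Define $\dot\rho$ in the same way from the derivative of $\ell$ with respect to an entry of $A$, and let $\dot H$ be the corresponding derivative of $H$. Let $F$ be either of the functions
$$\rho-Vw-\tfrac12u^{\mathsf T}Hu,\qquad\dot\rho-\tfrac12u^{\mathsf T}\dot Hu.$$
By (2.7) and **F2**, $F$ and $DF$ are bounded, $D^2F=O(m)$, and $D^jF=O(m^{j-2})$ for $j\ge3$. For $\tau$ carried by at most $n=(d+1)(d+2)/2$ points, Lemma 2 gives
$$|\tau(F)|\le C\Big(|\tau|_0+|\tau|_1+m|\tau|_2+\sum_{3\le j<n}m^{j-2}|\tau|_j\Big).\tag{2.8}$$
It also gives
$$|D_{w\tau}(x)|\le Cg_n(x)\Big(|\tau|_0+\sum_{1\le j<n}m^{j-1}|\tau|_j\Big).$$

Put $\lambda=Bm$. We first choose the constant $B$ large and then $M_0$ small. Since $p\ge f_U$ and $|\tau(w)|\le|\tau|_0+Cm^3|\tau|_3$, every such $\tau$ satisfying (2.6) with $k=2$ or $k=3$ has
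$$Q(w\tau)\le C_Bm^{2k-2}.\tag{2.9}$$

(i) Suppose that $\operatorname{supp}\Pi$ contains $d+2$ points. They carry a nonzero measure annihilating all affine functions. By Lemma 3 they also carry a measure $\tau$ satisfying (2.6) with $k=2$.

As $h''(0)A$ is invertible, the matrices $\dot H$ span the symmetric matrices. By compactness of $\mathfrak A$, for some entry of $A$ we have $|\tau(u^{\mathsf T}\dot Hu/2)|\ge c_1$, with a fixed $c_1>0$. The right side of (2.8) is at most $C(\lambda+m+1/B)\le c_1/2$. Since $w\dot R=\dot\rho$, it follows that $|(w\tau)(\dot R)|\ge c_1/2$.

By (2.1) and (2.9), the function $\Lambda$ of this entry is at least $1/(Cm^2)$. Its integral over $\mathfrak A$ is bounded. Markov's inequality, summed over the entries, proves (i).

(ii) Suppose that $\operatorname{supp}\Pi$ contains $n=d(d+3)/2+1$ points. They carry a nonzero $\tau$ annihilating all monomials of degree at most two except possibly $u_1^2$. Since $\rho=Vw$ at these points, (2.8) gives
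$$\tfrac12H_{11}|\tau|_2\le C\Big(m|\tau|_2+\sum_{3\le j<n}m^{j-2}|\tau|_j\Big).$$
If $\max_j\lambda^j|\tau|_j$ were attained at $j=2$, we would have $H_{11}/2\le C(m+1/B)$, which our choice of constants excludes. So Lemma 3 applies with $k=3$.

Call the resulting measure $\tau$ again, and choose $|\alpha|=3$ with $|\tau(u^\alpha)|=1$. For the coefficient of $u^\alpha$ in $T$, the function $\dot R$ on $\operatorname{supp}\Pi$ is a fixed nonzero multiple of $m^3Vu^\alpha/w$. By (2.1) and (2.9), $m^6\le C\Lambda m^4$, that is, $\Lambda\ge m^2/C$. The integral of $\Lambda$ over $\mathfrak T$ is at most $Cm^3$, and Markov's inequality proves (ii).

For $\Theta=m\Theta_1$, these lower bounds on $\Lambda$ define Borel sets containing all exceptional pairs $(A,m)$, respectively $(T,m)$. The sets have finite measure when $m$ is given the measure $dm/m$. Hence almost every section has finite $dm/m$ measure, and so has density zero at $0$. ∎

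We keep the rescaled variables in the next lemma and in the proof of Theorem 4.

LEMMA 4. *Assume* **F1** *and* **F2**, *let $I$ be nonsingular, and use square loss. For a prior $\Pi$ on the unit sphere with mean $\bar u$ and covariance $\Sigma_\Pi$, write the posterior mean as $\bar u+m\Delta(x)$. Then $|\Delta|\le Cg_1/f_U$. As $m\to0$, uniformly in $\Pi$, we have $\Delta(x)-\Sigma_\Pi S(x)\to0$ for each $x$, and the Bayes risk equals*
$$1-|\bar u|^2-m^2\operatorname{tr}(\Sigma_\Pi I\Sigma_\Pi)+o(m^2).\tag{2.10}$$
*If such priors $\Pi_m$ have Bayes risks at least $1-m^2/\operatorname{tr}I^{-1}-o(m^2)$, then their means tend to $0$ and their covariances tend to $\Sigma_*=I^{-1}/\operatorname{tr}I^{-1}$.*

*Proof.* We have
$$\Delta(x)p(x)=\int(u-\bar u)\frac{f(x,mu)-f(x,0)}m\,\Pi(du).$$
This gives the bound and the limit for $\Delta$. It also gives $\int\Delta p\,d\mu=0$ and $|\Delta|^2p\le Cg_1^2/f_U$. The Bayes risk is $1-|\bar u|^2-m^2\int|\Delta|^2p\,d\mu$, so (2.10) follows by dominated convergence.

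In the last assertion, (2.10) forces $\bar u\to0$. Hence every limit $\Sigma$ of the covariances has trace one and satisfies $\operatorname{tr}(\Sigma I\Sigma)\le1/\operatorname{tr}I^{-1}$. Thus equality holds in the Schwarz inequality $(\operatorname{tr}\Sigma)^2\le\operatorname{tr}(\Sigma I\Sigma)\operatorname{tr}I^{-1}$, and $\Sigma=\Sigma_*$. ∎

*Proof of Theorem 4.* Let $\Pi_m$ be least favourable and let $\rho$ be the rescaled risk of its Bayes estimator. By (2.7), $\rho$ is strictly convex for small $m$, so $\Pi_m$ is carried by the unit circle. This step is the convexity argument of [5] and [7].

Some prior on the unit eigenvectors of $I$ has mean $0$ and covariance $\Sigma_*$. Comparing $\Pi_m$ with it and using Lemma 4, we get $\bar u\to0$ and $\Sigma_{\Pi_m}\to\Sigma_*$. Now
$$\rho(u)=|u-\bar u|^2-2m(u-\bar u)\cdot E_{mu}\Delta+m^2E_{mu}|\Delta|^2.$$
The integrability assumptions bound each $\theta$-derivative of $E_\theta\Delta$ and $E_\theta|\Delta|^2$ on $U$, uniformly in $m$. Expand the first function at $0$ to second order and the other to first order. By dominated convergence, the quadratic term of $E_\theta\Delta$ tends to $\psi(\theta)/\operatorname{tr}I^{-1}$. Thus, on the circle,
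$$G_m:=\frac{V-\rho}{m^3}=P_m+\frac{2u\cdot\psi(u)}{\operatorname{tr}I^{-1}}+o(1)\quad\text{in }C^2,$$
where $P_m$ is a trigonometric polynomial of degree at most two. Moreover, $G_m\ge0$ and $\Pi_m(G_m)=0$.

Take any sequence $m\to0$ and a subsequence along which $\Pi_m\to\Pi_0$ weakly. The covariance of $\Pi_0$ is nonsingular, so $\Pi_0$ has at least three support points. If the $P_m$ were unbounded, dividing by their norms would give in the limit a nonzero, nonnegative trigonometric polynomial of degree at most two with three distinct zeros. This is impossible, since each zero has even order.

Hence, along a further subsequence, $G_m\to G\ge0$ in $C^2$, and $G$ vanishes on $\operatorname{supp}\Pi_0$. The condition on $\psi$ says that $G$ has degree exactly three. So $G$ has exactly three zeros, each of order two.

For small $m$, the function $G_m$ is strictly convex on fixed arcs about these zeros and positive elsewhere. It has at most one zero in each arc, and each arc has positive $\Pi_m$-mass. Thus $\Pi_m$ has exactly three support points along the subsequence. Since the original sequence was arbitrary, the theorem follows. ∎

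## 3. Examples

EXAMPLE 1. We show that the counts in Theorem 3 cannot be lowered. Take $h(y)=|y|^2$ and $c=1$.

For (i), let $\Theta_1$ be the vertex set of a regular simplex inscribed in the unit sphere. If $A$ is the identity and $T=0$, the uniform prior has rescaled Bayes risk tending to $1$. A prior omitting a vertex has Bayes risk at most $1-d^{-2}$, as the centroid of the other vertices shows. This gap persists for all $A$ near the identity, all $T\in\mathfrak T$ and small $m$. So all $d+1$ points are needed.

For (ii), note that the polynomials of degree at most two, restricted to the sphere, form a space of dimension $N=d(d+3)/2$. Enlarge the vertex set of the simplex to a set $\Theta_1$ of $N$ points of the sphere whose evaluations form a basis of the dual space. A prior on $\Theta_1$ is then determined by its first two moments.

Since $0$ is interior to the simplex, some prior $\Pi_0$ with mean zero gives positive mass to all $N$ points. Let $\Sigma$ be its covariance, let $X\sim N_d(\theta,\Sigma)$, and let $A$ be the identity. Then $\Sigma_*=\Sigma$. The weight $1+T$ changes Bayes risks by a factor $1+O(m^3)$. By Lemma 4, the rescaled least favourable priors on $m\Theta_1$ tend to $\Pi_0$, uniformly in $T\in\mathfrak T$. They have exactly $d(d+3)/2$ atoms for all small $m$ and all such $T$.

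EXAMPLE 2. For a normal mean, polynomial weights give an explicit bound on a set of any size. Let $X\sim N_d(\theta,\Sigma)$ with $\Sigma$ nonsingular. Let $\Theta$ be compact with at least two points, and let $\mathcal A=\operatorname{conv}\Theta$. After a change of scale $\Theta$ lies in the unit ball. For $k\ge2$ consider the loss $|\theta-a|^2/w(\theta)$, where
$$w(\theta)=1+\eta\sum_{|\alpha|=k}b_\alpha\theta^\alpha,\qquad0<\eta\le\tfrac12(k+1)^{-d},$$
and the $b_\alpha$ are independent and uniform on $[-1,1]$. We claim that, *outside an event of probability at most $\eta^{-1}(C/k)^k$, every least favourable prior has at most $\binom{k+d-1}{d}$ support points*. Here $C$ depends only on $\Sigma$ and $\Theta$.

Indeed, a larger support carries a nonzero finitely supported measure annihilating the polynomials of degree less than $k$. Lemma 3 gives $\tau$ satisfying (2.6) with $\lambda=k^{-1/2}$. For an entire function $F$, Cauchy's estimates give
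$$|\tau(F)|\le2^dk^{-k/2}\sup\{|F(\theta)|:\theta\in\mathbb C^d,\ |\theta_i|\le2\sqrt k\}.$$
On this polydisc $|f(x,\theta)|\le f(x,0)e^{C\sqrt k|x|+Ck}$, while $p(x)\ge f(x,0)e^{-C|x|-C}$.

Apply the estimate to $(\delta(x)-\theta)f(x,\theta)$ and to $E_\theta\sum_i(\delta_i-\theta_i)^2$. The latter function equals $Vw$ on the support, so we obtain $Q(w\tau)\le(C/k)^k$. By (2.1), $\eta^2V^2\le\Lambda_\alpha(C/k)^k$ for some $\alpha$. Since $E\Lambda_\alpha\le C\eta$ and $V$ is bounded away from zero, Markov's inequality proves the claim.

For large $k$ one may take $\eta=k^{-k/2}$. Both $\sup_\Theta|w-1|$ and the exceptional probability then tend to zero faster than exponentially. This applies in particular to the spherical problem of [3].

EXAMPLE 3. The integrability conditions of Theorem 4 hold in the following two exponential families.

For two independent Poisson variables, let $\theta$ be the deviation of the vector of log-means from a given centre. Then $E_\theta[I^{-1}S]=(e^{\theta_1}-1,e^{\theta_2}-1)$, and $u\cdot\psi(u)=(u_1^3+u_2^3)/2$.

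For a normal sample, let $\theta$ be the deviation of the pair (mean, variance) from a given centre. Then $E_\theta[I^{-1}S]=(\theta_1,\theta_2+\theta_1^2)$, and $u\cdot\psi(u)=u_1^2u_2$.

Neither cubic is divisible by $u_1^2+u_2^2$. In both models the minimax estimator under square loss on every sufficiently small disc is therefore Bayes for a three-point prior. For a bivariate normal mean with known covariance we have $\psi=0$, so the theorem does not apply, in agreement with the spherical example.
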